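# A lower bound on the convergence factor of the Gauss-Newton method for variational problems with analytic neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Newton method is an effective way to minimize the Ritz energy of a neural network. Its speed is usually attributed to the small size of the term it drops from the Hessian. This suggests that its linear convergence factor tends to zero with the discretization error.

We show that this can fail even when the error is exponentially small. We consider a Neumann problem on the disk whose solution is the rotational average of one neuron, networks with one hidden layer of width $N$, exact integration, and critical points whose neurons form a regular polygon. For every real analytic activation that is not entire, and almost every choice of the neuron, the errors decay at a geometric rate $\rho^{-N}$, while the upper limit of the convergence factors is at least $2/(\rho^2+\rho^{-2})$. Under a nondegeneracy condition, we determine the factor asymptotically from the errors at nearby widths. For tanh with a nonzero bias, the factor is bounded away from zero at all large widths, and the polygons are local minimizers for a set of widths of positive lower density. For the exponential activation, the factor decays like $N^{-2}$ while the error decays factorially.

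## 1. Introduction

Neural networks are widely used as trial functions for differential equations, notably in the deep Ritz method [6] and in physics-informed networks [13]. Their accuracy is often limited by training, and methods of Gauss-Newton type have produced some of the most accurate results [4, 8, 11, 16]. To describe them, consider

$$-\Delta v+v=f\ \text{ in }\Omega,\qquad \frac{\partial v}{\partial n}=g\ \text{ on }\partial\Omega. \tag{1.1}$$

For a network $u=u(\cdot,\theta)$, the Ritz loss is

$$L(\theta)=\int_\Omega\Big(\tfrac12|\nabla u|^2+\tfrac12u^2-fu\Big)dx-\int_{\partial\Omega}gu\,ds .$$

Its Hessian is $H=J+Q$, where $J$ is the $H^1$ Gram matrix of the parameter derivatives of $u$. The Gauss-Newton method drops $Q$:

$$\theta_{k+1}=\theta_k-J(\theta_k)^\dagger\nabla L(\theta_k). \tag{1.2}$$

Iterations of this kind have been analyzed in three main ways.

- **Overparameterized limits.** Global convergence is known for very wide or infinitely wide networks, where the residual can be driven to zero [1, 15].
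- **Riemannian optimization.** The iteration is treated as a gradient method on the manifold of network functions [5, 20].
- **Small residuals.** Hao, Hong and Jin [8] bound $Q$ in terms of the discretization error. Their Theorem 1 states that, near a semiregular zero of $\nabla L$ where $\|Q\|\le\epsilon$, the convergence is eventually linear with coefficient at most $2\epsilon$.

The last statement would make the method superlinear in the limit of large networks. Classically, however, the factor is governed by $J^{-1}Q$ [14]. In the proof in [8], $\epsilon$ first appears multiplied by $\|J^\dagger\|$, and this multiplier is later omitted. The omission does not decide whether the factor tends to zero, because $Q$ and the smallest eigenvalue of $J$ both shrink as the network grows. For analytic activations both can be exponentially small, so their ratio must be computed.

We compute it for a family of problems on the disk, with one hidden layer and all weights and biases trained. The solution is the rotational average of a neuron, and the critical point $\theta_N$ is a regular polygon of $N$ neurons. Let $\varepsilon_N$ be its $H^1$ error and $\gamma_N$ its convergence factor, with the harmless rotation direction removed.

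1. For every real analytic activation that is not entire, and almost every neuron, $\limsup\varepsilon_N^{1/N}=1/\rho<1$ and $\limsup\gamma_N\ge 2/(\rho^2+\rho^{-2})$ (Theorem 1).
2. Under a quantitative linear independence condition, $\gamma_N$ equals
$$\max_{1\le m\le N/3}\ \frac{2\varepsilon_N^2}{\varepsilon_{N-m}^2+\varepsilon_{N+m}^2}$$
up to exponentially small errors (Theorem 2). The factor thus reflects the gain from adding a neuron, whatever the size of the error.
3. For tanh with a nonzero bias, $\liminf\gamma_N>0$, and $\theta_N$ is a semiregular local minimizer for a set of widths of positive lower density. The lower limit can be made arbitrarily close to $1$ by the choice of the neuron (Theorem 3).

Since $\|Q(\theta_N)\|\to0$, the coefficient $2\epsilon$ cannot be replaced by any function of $\epsilon$ that vanishes as $\epsilon\to0$. In [8] the bound on $Q$ is derived at a global minimizer, but the convergence proof uses only the bound itself. Our points satisfy that bound. We do not claim that they are global minimizers.

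Several ingredients have precedents. The polygon is the trapezoidal rule, whose error is an aliasing error [18]. Fourier analysis of ring configurations is classical in vortex dynamics [9], and symmetry has been used to explain small Hessian eigenvalues of networks [2, 10]. For low-rank matrix approximation, the analogous curvature is a ratio of singular values [7]. The competition between the two parts of the Hessian also appears in rational approximation [3]. We know of no earlier determination of the large-width factor for analytic networks with a nonzero residual.

Section 2 describes the problems, and Section 3 relates the convergence factor to the iterates. Section 4 constructs the polygons. Section 5 proves the two general theorems, Section 6 treats two activations explicitly, and Section 7 concludes. Two auxiliary lemmas are in the Appendix.

## 2. Problem setup

Let $\Omega$ be the unit disk, with polar coordinates $(r,\vartheta)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $H^1(\Omega)$ inner product and norm. The networks are

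$$u(x,\theta)=a_0+\sum_{j=1}^N a_j\,\sigma(w_j\cdot x+b_j).$$

For $y=(R,b)$ with $R>0$, the neuron with direction $\varphi$ is

$$S(y,\varphi)=\sigma\big(Rr\cos(\vartheta-\varphi)+b\big)=\sum_{\ell\in\mathbb Z}e^{-i\ell\varphi}S_\ell(y),\qquad S_\ell(y)=h_\ell(r;y)e^{i\ell\vartheta}.$$

The profiles $h_\ell=h_{-\ell}$ are real, and different angular modes are orthogonal in $H^1$.

Fix $y_*=(R_*,b_*)$. The exact solution is $v=S_0(y_*)$, and $f,g$ are defined by (1.1). The flux $g$ is constant. It is zero in [8], but it enters only the linear term of $L$. We have $L=\frac12\|u-v\|^2+\text{const}$. Put

$$\kappa_\ell(y)=\|S_\ell(y)\|^2,\qquad \kappa_\ell=\kappa_\ell(y_*).$$

**Definition 1.** A bias $b$ is *admissible* if, for every $\ell\ge0$, the vectors

$$\big(\sigma^{(n)}(b),\ n\sigma^{(n)}(b),\ \sigma^{(n+1)}(b)\big),\qquad n=\ell,\ell+2,\ell+4,\dots, \tag{2.1}$$

span $\mathbb R^3$.

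We work in one of two settings.

**(A)** The activation is real analytic on $\mathbb R$ but not entire, and $b_*$ is admissible. Examples of such activations are tanh, the sigmoid, softplus and SiLU. By Lemma 5, only countably many biases are excluded. Let $\rho\in(1,\infty)$ be the largest number such that $t\mapsto\sigma(R_*t+b_*)$ extends holomorphically to the open ellipse with foci $\pm1$ and semiaxis sum $\rho$. Put $\delta_\ell=\rho^{-\ell}$.

**(B)** The activation is $\sigma(t)=e^t$. The hidden biases are then redundant, so we fix them at zero and let $y=R$. Put $\delta_\ell=(R_*/2)^\ell/\ell!$.

In both settings there are $C>0$ and $\lambda<1$ with

$$\delta_{\ell+m}\le C\lambda^m\delta_\ell\qquad(\ell,m\ge0). \tag{2.2}$$

Positive constants $c,C$ may depend on $\sigma$ and $y_*$ and may change from line to line.

**Lemma 1.**

(a) *For every $\ell$, the function $S_\ell$ and its first derivatives in $y$ are linearly independent at $y_*$. For $\ell=0$ they are independent modulo constants.*

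(b) *For every $\tau>0$ there is a neighborhood of $y_*$ on which $S_\ell$ and its first two $y$-derivatives have norm at most $C_\tau e^{\tau\ell}\delta_\ell$, for all $\ell\ge0$.*

(c) *In setting (A), $\limsup\kappa_\ell^{1/\ell}=\rho^{-2}$.*

*Proof.* For $\ell\ge0$ and small $r$, Taylor expansion gives

$$h_\ell(r;y)=\sum_{n=\ell,\ell+2,\dots}\frac{\sigma^{(n)}(b)\,(Rr/2)^n}{(\frac{n-\ell}2)!\,(\frac{n+\ell}2)!}. \tag{2.3}$$

The profiles are analytic in $r$. Hence $Ah_\ell+Y_1\partial_Rh_\ell+Y_2\partial_bh_\ell$ vanishes identically if and only if $(A,Y_1/R,Y_2)$ annihilates all the vectors (2.1). This proves (a) in setting (A). For independence modulo constants, use only the terms $n\ge2$. In setting (B) the vectors are $(1,n)$, and the same argument applies.

In setting (B), part (b) follows by estimating (2.3) term by term. In setting (A), let $|\operatorname{Im}\varphi|\le\log\rho-\tau$. Then $r\cos(\vartheta-\varphi)$ stays in a compact subset of the ellipse. So $S(y,\varphi)$ is a bounded holomorphic $H^1$-valued function on this strip, uniformly for complex $y$ near $y_*$. Cauchy's estimates give (b).

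Finally, $h_\ell(1;y_*)$ is, up to a factor $2$, the $\ell$th Chebyshev coefficient of $\sigma(R_*t+b_*)$. Bernstein's theorem [17, Chapter 8] says that $\limsup|h_\ell(1;y_*)|^{1/\ell}=1/\rho$. The trace inequality gives $h_\ell(1;y_*)^2\le C\kappa_\ell$. Together with (b), this proves (c). ∎

## 3. Gauss-Newton method for the variational problem

Let $u'$ and $u''$ denote derivatives with respect to $\theta$. For a parameter direction $\xi$,

$$\xi^TJ\xi=\|u'[\xi]\|^2,\qquad \xi^TQ\xi=-\langle v-u,\,u''[\xi,\xi]\rangle. \tag{3.1}$$

Let $\theta^*$ be a zero of $\nabla L$ at which $J$ is invertible and the $w_j$ are nonzero. The derivative of the iteration (1.2) at $\theta^*$ is

$$M=I-J^{-1}H=-J^{-1}Q .$$

It is self-adjoint for the inner product defined by $J$. At a zero of $\nabla L$, both $J$ and $H$ transform as bilinear forms, so the eigenvalues of $M$ do not depend on the coordinates.

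Let $O_s$ rotate all the $w_j$ through the angle $s$. This linear map preserves $L$ and commutes with (1.2). Thus $\theta^*$ lies on a circle of zeros, whose tangent is an eigenvector of $M$ with eigenvalue $1$. This eigenvalue does not affect convergence to the circle, and we discard it.

**Definition 2.** The *convergence factor* $\gamma$ at $\theta^*$ is the spectral radius of $M$ on the $J$-orthogonal complement $E$ of that tangent.

Recall that a zero is *semiregular* if the nearby zeros form a manifold whose dimension equals the nullity of $H$ [19].

**Lemma 2.** *Suppose $0<\gamma<1$. Then $\theta^*$ is a local minimizer and a semiregular zero. From every nearby $\theta_0$, the iteration converges to a rotation $\hat\theta$ of $\theta^*$, with $|\theta_k-\hat\theta|=O(\gamma^k)$. For all $\theta_0$ in the ball of radius $t$ about $\theta^*$, except a fraction $O(t)$ of its volume,*

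$$\liminf_k\gamma^{-k}|\theta_k-\hat\theta|>0,\qquad \liminf_k\gamma^{-k}\|u(\theta_k)-u(\hat\theta)\|>0.$$

*The neighborhood and the constants depend on $\theta^*$.*

*Proof.* Every nearby point has a unique representation $O_s(\theta^*+\xi)$ with $s$ and $\xi\in E$ small. Use the $J$-norm on $E$. Since $\xi^TH\xi\ge(1-\gamma)|\xi|^2$, the restriction of $L$ to $\theta^*+E$ has a strict local minimum at $\xi=0$ and no other critical point nearby. The local zero set is therefore the circle, and $H$ has nullity one.

One step sends $(s,\xi)$ to $(s+O(|\xi|^2),\,M\xi+O(|\xi|^2))$. For small $\xi_0$, the norms $|\xi_k|$ therefore decay geometrically. The inequality $|\xi_{k+1}|\le\gamma(1+C|\xi_k|)|\xi_k|$ then gives $|\xi_k|\le C\gamma^k|\xi_0|$. The angles converge with error $O(\gamma^{2k})$.

Let $P$ be the spectral projection of $M|_E$ for the eigenvalues $\pm\gamma$. Then $|P\xi_{k+1}|\ge\gamma|P\xi_k|-C|\xi_k|^2$, and summation gives

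$$\gamma^{-k}|P\xi_k|\ge|P\xi_0|-C|\xi_0|^2 .$$

The right side is positive outside a slab of width $O(t^2)$. This proves the bound on the parameters. The bound on $u$ follows because $u'$ is injective at $\hat\theta$. ∎

## 4. Polygonal zeros of $\nabla L(\theta)=0$

Write neuron $j$ as $N^{-1}\alpha_jS(y_j,\varphi_j)$. A *polygon* is a parameter vector with $\alpha_j=\alpha$, $y_j=y$ and $\varphi_j=2\pi j/N$ for all $j$. Its network is

$$u=a_0+\alpha\sum_{\nu\in\mathbb Z}S_{\nu N}(y).$$

Define

$$K(y)=\sum_{\nu\ge1}\kappa_{\nu N}(y),\qquad T_m(y)=\sum_{\nu\ne0}\nu^2\kappa_{m+\nu N}(y).$$

The symbol $e^{o(N)}$ denotes a factor bounded by $C_\tau e^{\tau N}$ for every $\tau>0$. Lemma 1(b) and (2.2) imply

$$\sum_{\nu\ne0}\nu^2\|\partial_y^nS_{m+\nu N}(y)\|^2\le e^{o(N)}\delta_{N-m}^2 \tag{4.1}$$

for $n\le2$ and $0\le m\le N/2$, uniformly for $y$ in any neighborhoods that shrink to $y_*$ as $N\to\infty$.

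**Lemma 3.** *For all large $N$ there is a polygon $\theta_N$ with $\nabla L(\theta_N)=0$, whose parameters $(\bar a_0,\bar\alpha,\bar y)$ lie at distance*

$$d_N\le e^{o(N)}\delta_NK(y_*)^{1/2}\le e^{o(N)}\delta_N^2 \tag{4.2}$$

*from $(0,1,y_*)$. Its error $\varepsilon_N=\|v-u(\theta_N)\|$ satisfies*

$$\varepsilon_N^2=(2+O(e^{-cN}))K(y_*),\qquad \|Q(\theta_N)\|\le C\varepsilon_N .$$

*Moreover, for $0\le m\le N/2$,*

$$\big|T_m(\bar y)^{1/2}-T_m(y_*)^{1/2}\big|\le Ce^{-cN}K(y_*)^{1/2}. \tag{4.3}$$

*Proof.* On polygons,

$$\tfrac12\|u-v\|^2=\tfrac12\|a_0+\alpha S_0(y)-v\|^2+\alpha^2K(y). \tag{4.4}$$

The first term vanishes at $(0,1,y_*)$ and has a positive definite Hessian there, by Lemma 1(a). The second tends to zero in $C^2$ on a fixed neighborhood, by Lemma 1(b). For large $N$, the sum is therefore uniformly convex on a fixed ball and has a unique interior minimizer. Its distance from $(0,1,y_*)$ is at most $C(K(y_*)+|\nabla K(y_*)|)$. Cauchy–Schwarz and (4.1) give (4.2).

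Let $e=v-u(\theta_N)$ and $e_0=v-\bar a_0-\bar\alpha S_0(\bar y)$, so that $\|e_0\|\le Cd_N$. Put

$$\psi(y,\varphi)=\langle e,S(y,\varphi)\rangle=\langle e_0,S_0(y)\rangle-\bar\alpha\sum_{\nu\ne0}\cos(\nu N\varphi)\,\langle S_{\nu N}(\bar y),S_{\nu N}(y)\rangle. \tag{4.5}$$

Stationarity of (4.4) says that $\langle e,1\rangle=0$ and that $\psi$ and $\partial_y\psi$ vanish at each $(\bar y,\varphi_j)$. By (4.5), $\partial_\varphi\psi$ also vanishes there. Hence $\nabla L(\theta_N)=0$.

The triangle inequality and (4.1) bound the left side of (4.3) by $d_Ne^{o(N)}\delta_{N-m}$, which proves (4.3). The same bound holds for $K^{1/2}$. The formula for $\varepsilon_N$ now follows from (4.4).

In the original parameters, $Q$ has one block for each neuron. Its entries pair $e$ with functions of bounded norm, so $\|Q\|\le C\varepsilon_N$. ∎

**Lemma 4.** *At $\theta_N$, the forms $J$ and $Q$ split simultaneously into blocks indexed by $m$ modulo $N$. The blocks $m$ and $-m$ are complex conjugates. In suitable complex variables $(A,Y,Z)$,*

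$$J_m=\sum_{\nu\in\mathbb Z}\big\|(A+\nu Z)S_{m+\nu N}(\bar y)+Y\cdot\partial_yS_{m+\nu N}(\bar y)\big\|^2, \tag{4.6}$$

$$-Q_m=T_0(\bar y)|Z|^2+Y^*WY,\qquad \|W\|\le e^{o(N)}\delta_N^2. \tag{4.7}$$

*In the block $m=0$, the variation of $a_0$ is added inside the term $\nu=0$. In that block, $Z$ decouples from the other variables and is the rotation direction.*

*Proof.* Vary $(\alpha_j,y_j,\varphi_j)$ in the direction $e^{im\varphi_j}(\tilde A,\tilde Y,\Phi)$. The average $N^{-1}\sum_je^{i(m-\ell)\varphi_j}$ is $1$ if $\ell\equiv m\pmod N$ and $0$ otherwise. Hence

$$u'[\xi]=\sum_{\ell\equiv m}\big((\tilde A-i\ell\bar\alpha\Phi)S_\ell+\bar\alpha\tilde Y\cdot\partial_yS_\ell\big).$$

Different classes $m$ involve disjoint sets of angular modes. Setting

$$A=\tilde A-im\bar\alpha\Phi,\qquad Y=\bar\alpha\tilde Y,\qquad Z=-iN\bar\alpha\Phi$$

gives (4.6).

At each $(\bar y,\varphi_j)$ we have $\nabla\psi=0$. By (4.5), we also have $\psi_{y\varphi}=0$ and $\psi_{\varphi\varphi}=\bar\alpha N^2T_0(\bar y)$. For a real direction with components $(\dot\alpha_j,\dot y_j,\dot\varphi_j)$, formula (3.1) therefore becomes

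$$-\xi^TQ\xi=\frac{\bar\alpha}{N}\sum_j\big(\bar\alpha N^2T_0(\bar y)\,\dot\varphi_j^2+\dot y_j^T\psi_{yy}\,\dot y_j\big).$$

The coefficients do not depend on $j$. This gives (4.7) with $W=\psi_{yy}/\bar\alpha$. The bound on $W$ follows from (4.5), (4.1) and $\|e_0\|\le Cd_N$.

For $m=0$, the cross terms involving $Z$ cancel between $\nu$ and $-\nu$. ∎

## 5. Convergence analysis

Let $\gamma_N$ be the convergence factor at $\theta_N$. If $J(\theta_N)$ is invertible, taking $A=Y=0$ in Lemma 4 gives

$$\gamma_N\ge \frac{T_0(\bar y)}{T_m(\bar y)},\qquad 1\le m\le N/2. \tag{5.1}$$

This direction bunches the neurons around the polygon and adjusts their outer weights to compensate. The mode $m$ of $u'[\xi]$ cancels exactly, leaving only modes $m+\nu N$ with $\nu\neq0$. For fixed $m$, both $J$ and $Q$ are therefore determined by aliasing errors in this direction.

### 5.1 A lower bound for every non-entire activation

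**Theorem 1.** *Let $\sigma$ be real analytic on $\mathbb R$ and not entire. For almost every $y_*\in(0,\infty)\times\mathbb R$, the matrix $J(\theta_N)$ is invertible for all large $N$, and*

$$\limsup_N\varepsilon_N^{1/N}=\frac1\rho,\qquad \limsup_N\gamma_N\ge\frac{2}{\rho^2+\rho^{-2}}.$$

*Proof.* By Lemma 5, we may assume that $b_*$ is admissible.

Suppose that the bias component of $\bar y$ is also admissible. If $J_m$ vanishes on a vector, the term $\nu=0$ in (4.6) forces $A=Y=0$. For $m=0$ it also forces the variation of $a_0$ to vanish. The term $\nu=1$ then forces $Z=0$. So $J(\theta_N)$ is invertible.

To see that this is the case almost everywhere, let $y_*$ vary in a small neighborhood of a point with admissible bias. The minimization of (4.4) is uniformly nondegenerate there. By the implicit function theorem, the map $y_*\mapsto\bar y$ tends to the identity in $C^1$, so it is a local diffeomorphism for large $N$. The inadmissible values of $\bar y$ form a null set, and hence so do their preimages. Take the union over $N$ and over countably many such neighborhoods.

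The assertion about $\varepsilon_N$ follows from Lemma 3, Lemma 1(c) and the inequalities $\kappa_N\le K(y_*)\le e^{o(N)}\rho^{-2N}$.

Now choose $0<q_1<\rho^{-2}<q_2<1$. By Lemma 6, there are infinitely many $N$ with

$$\kappa_{N-1}\le\kappa_N/q_1,\qquad \kappa_\ell\le\kappa_Nq_2^{\ell-N}\quad(\ell\ge N).$$

Along these widths,

$$K(y_*)=(1+o(1))\kappa_N,\qquad T_0(y_*)\ge2\kappa_N,\qquad T_1(y_*)\le(q_1^{-1}+q_2+o(1))\kappa_N.$$

By (4.3) and (5.1), $\limsup\gamma_N\ge2/(q_1^{-1}+q_2)$. Let $q_1,q_2\to\rho^{-2}$. ∎

Theorem 1 concerns critical points, which may be saddles. To identify minimizers and obtain a matching upper bound, we must control every block.

### 5.2 An asymptotic formula

Define

$$s_\ell(y)=\min_{|A|^2+|Y|^2=1}\|AS_\ell(y)+Y\cdot\partial_yS_\ell(y)\|.$$

The Gram matrix involved is real, so real and complex coefficients give the same minimum. Our nondegeneracy condition is

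$$s_\ell(y_*)\ge c_\tau e^{-\tau\ell}\delta_\ell\qquad\text{for every }\tau>0\text{ and all }\ell\ge0. \tag{5.2}$$

**Theorem 2.** *In setting (A) or (B), assume (5.2). For all large $N$, the matrix $J(\theta_N)$ is invertible, $\varepsilon_N^2=(2+O(e^{-cN}))\kappa_N$, and*

$$\gamma_N=\big(1+O(e^{-cN})\big)\max_{1\le m\le N/3}\frac{2\varepsilon_N^2}{\varepsilon_{N-m}^2+\varepsilon_{N+m}^2}+O(e^{-cN}). \tag{5.3}$$

*Every eigenvalue of $M$ is at least $-Ce^{-cN}$.*

*Proof.* Since $\kappa_\ell\ge s_\ell(y_*)^2$, condition (5.2), Lemma 1(b) and (2.2) show that the terms $|\nu|\ge2$ in $K(y_*)$ and $T_m(y_*)$ are exponentially negligible. With Lemma 3, this gives the formula for $\varepsilon_N$ and

$$T_m(\bar y)=(1+O(e^{-cN}))(\kappa_{N-m}+\kappa_{N+m}),\qquad 0\le m\le N/3. \tag{5.4}$$

By (4.2) and Lemma 1(b), for $0\le\ell\le N$,

$$s_\ell(\bar y)\ge s_\ell(y_*)-d_Ne^{o(N)}\delta_\ell\ge \delta_\ell/e^{o(N)}.$$

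Let $1\le m\le N/2$. The term $\nu=0$ in (4.6) gives

$$|A|+|Y|\le e^{o(N)}\delta_m^{-1}J_m^{1/2}. \tag{5.5}$$

Therefore

$$|Y^*WY|\le e^{o(N)}(\delta_N/\delta_m)^2J_m\le Ce^{-cN}J_m. \tag{5.6}$$

It remains to estimate $Z$. If $m\le N/3$, apply the triangle inequality to the terms $\nu\ne0$ in (4.6). By (4.1) and (5.5),

$$|Z|\,T_m(\bar y)^{1/2}\le J_m^{1/2}+e^{o(N)}\delta_{N-m}(|A|+|Y|)\le(1+Ce^{-cN})J_m^{1/2}, \tag{5.7}$$

because $\delta_{N-m}/\delta_m\le C\lambda^{N/3}$.

If $N/3<m\le N/2$, the term $\nu=-1$ gives $|A-Z|\le e^{o(N)}\delta_{N-m}^{-1}J_m^{1/2}$. Combining this with (5.5),

$$T_0(\bar y)|Z|^2\le e^{o(N)}(\delta_N/\delta_{N-m})^2J_m\le Ce^{-cN}J_m. \tag{5.8}$$

In the block $m=0$, the variable $Z$ has $J_0=T_0(\bar y)|Z|^2$ with $T_0(\bar y)>0$. On the remaining variables, $J_0$ is uniformly positive definite by Lemma 1(a), and $Q_0$ is exponentially small.

These estimates show that every block of $J$ is positive definite. Inserting (5.6)–(5.8) into (4.7) shows that every eigenvalue of $M|_E$ lies between $-Ce^{-cN}$ and

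$$(1+Ce^{-cN})\max_{1\le m\le N/3}\frac{T_0(\bar y)}{T_m(\bar y)}+Ce^{-cN}.$$

The reverse bound on $\gamma_N$ is (5.1). Finally, use (5.4) and the formula for the errors at widths $N$ and $N\pm m$. ∎

## 6. Examples

### Example 1. The hyperbolic tangent

Let $\sigma=\tanh$ and $b_*\ne0$. The sigmoid reduces to this case by an affine change of parameters. Define

$$z=\tfrac{i\pi}2-b,\qquad \cosh\zeta(r;y)=\frac{z}{Rr},\qquad \operatorname{Re}\zeta>0.$$

With $\zeta_*=\zeta(1;y_*)$, put

$$\chi=\coth\zeta_*,\qquad \omega=2\operatorname{Im}\zeta_*,\qquad \beta=\frac{|1+\chi^2|}{1+|\chi|^2}\cdot\frac{\operatorname{Re}\chi}{|\chi|}.$$

For real $p,q$ with $p>0$,

$$\coth(p+iq)=\frac{\sinh2p-i\sin2q}{\cosh2p-\cos2q}. \tag{6.1}$$

Since $z$ is neither real nor purely imaginary, $\coth\zeta$ has positive real part and nonzero imaginary part. In particular, $0<\beta<1$.

**Theorem 3.** *For every $R_*>0$ and $b_*\ne0$, setting (A) and condition (5.2) hold, with $\rho=e^{\operatorname{Re}\zeta_*}$. There is a phase $\phi$ such that, with $P(x)=1+\beta\cos x$,*

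$$\gamma_N=F(N\omega+\phi)+o(1),\qquad F(x)=\max_{m\ge1}\frac{2P(x)}{\rho^{2m}P(x-m\omega)+\rho^{-2m}P(x+m\omega)}.$$

*Consequently:*

(a) *We have $\varepsilon_N\asymp\sqrt N\rho^{-N}$, but*

$$\liminf_N\gamma_N\ge\gamma_-:=\frac{1-\beta}{1+\beta}\cdot\frac2{\rho^2+\rho^{-2}}>0.$$

(b) *For a set of widths of positive lower density, $\theta_N$ is a semiregular local minimizer, and the conclusions of Lemma 2 hold with $\gamma=\gamma_N$.*

(c) *If $b_*=R_*/2$ and $R_*\to\infty$, then $\gamma_-\to1$.*

*Proof.* **The profiles.** The function $t\mapsto\tanh(Rrt+b)$ has simple poles with residue $1/(Rr)$, all with the same real part. The two that lie on the smallest ellipse with foci $\pm1$ are $\cosh\zeta$ and its conjugate. This identifies $\rho$.

Subtract these two poles and use

$$\frac1{\cosh\zeta-\cos\vartheta}=\frac1{\sinh\zeta}\sum_{\ell\in\mathbb Z}e^{-|\ell|\zeta}e^{i\ell\vartheta}.$$

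The remainder is holomorphic in a larger ellipse. For some $\eta>0$ and all $(r,y)$ near $(1,y_*)$, we obtain

$$h_\ell=\operatorname{Re}\big(Be^{-\ell\zeta}\big)+O(\rho^{-\ell}e^{-\eta\ell}),\qquad B=-\frac{2\coth\zeta}{z}\ne0. \tag{6.2}$$

The first derivatives of the remainder in $r$ and $y$ obey the same bound. Also,

$$\partial_r\zeta=-\frac{\coth\zeta}r,\qquad \partial_R\zeta=-\frac{\coth\zeta}R,\qquad \partial_b\zeta=-\frac{\coth\zeta}z. \tag{6.3}$$

From now on, $y=y_*$. Let $I=[r_0,1]$ be so short that (6.2) holds on $I$ and $\operatorname{Re}\zeta\le\log\rho+\eta/2$ there.

**Nondegeneracy.** We claim that

$$\int_Ie^{2\ell\operatorname{Re}\zeta}\,(Ah_\ell+Y\cdot\partial_yh_\ell)^2\,dr\ge c_I>0 \tag{6.4}$$

for all large $\ell$ and all real unit vectors $(A,Y)$.

Suppose instead that the integral tends to zero along a sequence with $\ell\to\infty$. Put $n_\ell=|A|+\ell|Y|\ge1$, and pass to a subsequence on which $(A,\ell Y)/n_\ell\to(A',Y')\ne0$. By (6.2) and (6.3), uniformly on $I$,

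$$n_\ell^{-1}e^{\ell\operatorname{Re}\zeta}(Ah_\ell+Y\cdot\partial_yh_\ell)=\operatorname{Re}\big(BGe^{-i\ell\operatorname{Im}\zeta}\big)+o(1),$$

where

$$G=A'+(Y_1'/R+Y_2'/z)\coth\zeta .$$

The function $G$ is not identically zero, because $\coth\zeta$ is nonconstant and $z$ is not real. The derivative of $\operatorname{Im}\zeta$ does not vanish on $I$. By the Riemann–Lebesgue lemma, the integral of the square therefore tends to $\frac12\int_I|BG|^2>0$. This contradiction proves (6.4).

Since $I$ can be arbitrarily short, (5.2) holds for all large $\ell$. By (2.3), a linear dependence at one index $\ell$ would persist at $\ell+2,\ell+4,\dots$. So there is none, $b_*$ is admissible, and (5.2) holds for every $\ell$.

**The norms.** We have

$$\kappa_\ell=2\pi\int_0^1\big((\partial_rh_\ell)^2+(\ell^2r^{-2}+1)h_\ell^2\big)\,r\,dr.$$

The part $r<r_0$ is exponentially smaller than $\rho^{-2\ell}$, by the proof of Lemma 1(b) on the smaller disk. On $I$, substitute $r=1-t/\ell$ and put $B_\ell=B(1)e^{-\ell\zeta_*}$. By (6.3), $\operatorname{Re}\zeta(r)\ge\log\rho+c(1-r)$, so dominated convergence applies. It gives

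$$\begin{aligned}\kappa_\ell&=2\pi\ell\int_0^\infty\Big[\big(\operatorname{Re}(\chi B_\ell e^{-\chi t})\big)^2+\big(\operatorname{Re}(B_\ell e^{-\chi t})\big)^2\Big]dt+o(\ell\rho^{-2\ell})\\ &=\frac{\pi\ell}2\Big[\frac{1+|\chi|^2}{\operatorname{Re}\chi}|B_\ell|^2+\operatorname{Re}\frac{(1+\chi^2)B_\ell^2}{\chi}\Big]+o(\ell\rho^{-2\ell})\\ &=C_*\,\ell\rho^{-2\ell}\big(P(\ell\omega+\phi)+o(1)\big)\end{aligned}$$

for some $C_*>0$ and some phase $\phi$.

**The factor.** Insert this into Theorem 2. The $m$th quotient in (5.3) is $O(\rho^{-2m})$, uniformly for $m\le N/3$. We may therefore pass to the limit term by term, which gives the formula for $\gamma_N$ and shows that $F$ is continuous. Taking $m=1$ gives (a).

Let $X$ be the closure of $\{N\omega+\phi\}$ modulo $2\pi$, and let $x_0$ minimize $P$ on $X$. The set $X$ is invariant under translation by $\pm\omega$. Thus $P(x_0\pm m\omega)\ge P(x_0)$ for all $m$, and

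$$F(x_0)\le\frac2{\rho^2+\rho^{-2}}<1.$$

The sequence $N\omega+\phi$ is periodic or equidistributed, so it visits every neighborhood of $x_0$ with positive density. Lemma 2 gives (b).

In (c), $\cosh\zeta_*\to-\frac12$. Hence $\rho\to1$, and (6.1) gives $\operatorname{Re}\chi/|\chi|\to0$, so $\beta\to0$. ∎

For instance, $(R_*,b_*)=(4,2)$ gives $\rho\approx1.53$, $\beta\approx0.62$ and $\gamma_-\approx0.17$.

**Remark 1 (step size).** At the minimizers in (b), $M$ has the eigenvalue $\gamma_N$. It also has the eigenvalue $0$, since $Q$ annihilates the direction of $a_0$. With a fixed step size $h$, the factor is therefore at least

$$\max\{|1-h|,\ |1-h(1-\gamma_N)|\}\ge\frac{\gamma_N}{2-\gamma_N}.$$

**Remark 2 (breaking the symmetry).** Fix a width in (b). After a sufficiently small perturbation of $f$ and $g$, a local minimizer remains near the circle of minimizers. By continuity, $M$ has one eigenvalue near $\gamma_N$ and one near $1$ there. Perturbing the data thus does not remove the slow modes, although the allowed perturbation depends on $N$.

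**Remark 3 (higher dimensions).** Theorems 1 and 3 also hold on $\Omega\times(-1,1)^{d-2}$, with the same solution and with the additional inner weights trainable and equal to zero at $\theta_N$. Indeed, reflection in each new coordinate $x_i$ shows that $\theta_N$ is still critical and that the new weights form separate blocks. Their tangent functions are $x_i$ times those of the biases. After normalizing the volume, their $Q$ form is one third of that of the biases, and their $J$ form is at least one third. Under (5.2), their eigenvalues are exponentially small by (5.6) and the estimate for the block $m=0$.

### Example 2. The exponential activation

This example shows that the exclusion of entire activations in Theorem 1 is needed for $\gamma_N$ to stay away from zero.

In setting (B), $h_\ell$ is the modified Bessel function $I_\ell(Rr)$. At $R=R_*$, (2.3) gives, uniformly in $r$,

$$h_\ell=\delta_\ell r^\ell(1+O(1/\ell)),\qquad R\,\partial_Rh_\ell-\ell h_\ell=\delta_\ell r^\ell\frac{R^2r^2}{2(\ell+1)}(1+O(1/\ell)).$$

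The functions $1$ and $r^2$ are independent on every interval $[1-\tau,1]$. Hence $s_\ell(y_*)\ge c_\tau\ell^{-2}(1-\tau)^\ell\delta_\ell$ for large $\ell$. With Lemma 1(a), this proves (5.2).

The same series gives $\kappa_\ell\sim2\pi\ell\delta_\ell^2$. The maximum in (5.3) is attained at $m=1$, and so

$$\varepsilon_N\sim\sqrt{4\pi N}\,\frac{(R_*/2)^N}{N!},\qquad \gamma_N\sim\frac{R_*^2}{2N^2}.$$

The polygons are local minimizers for all large $N$, and their factors tend to zero. Even here, $\gamma_N$ is not $O(\varepsilon_N^p)$ for any $p>0$.

## 7. Conclusions

A small residual does not imply a small Gauss-Newton convergence factor, even for tanh networks with exponentially small error at semiregular local minimizers. For the polygons studied here, under (5.2), the factor is determined by ratios of errors at nearby widths. It stays positive for tanh and decays only algebraically for the exponential activation.

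The results are local and concern one hidden layer, exact integration and a symmetric family of solutions. It remains open whether a formula like (5.3) holds at global minimizers for general analytic solutions.

## Appendix

**Lemma 5.** *If $\sigma$ is real analytic on $\mathbb R$ and not entire, then all but countably many biases are admissible.*

*Proof.* Fix $\ell$, and let $n$ range over $\ell,\ell+2,\dots$. It suffices to show that some $3\times3$ minor of the rows (2.1) is a nonzero analytic function of $b$. Suppose that all these minors vanish identically.

No derivative of $\sigma$ vanishes identically, so $p_n=\sigma^{(n+1)}/\sigma^{(n)}$ is meromorphic on $\mathbb R$. The rows $(1,n,p_n)$ have rank two. Hence $p_n=U+nV$ for meromorphic functions $U,V$.

Take the logarithmic derivative of $\sigma^{(n+2)}=(p_n'+p_n^2)\sigma^{(n)}$. Since $p_{n+2}-p_n=2V$, we get

$$(p_n'+p_n^2)'=2V(p_n'+p_n^2).$$

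Both sides are polynomials in $n$. Comparing the coefficients of $n^2$ gives $VV'=V^3$.

If $V=0$, then $p_\ell'+p_\ell^2$ is constant. So $\sigma^{(\ell+2)}$ is a constant multiple of $\sigma^{(\ell)}$, and $\sigma$ is entire, a contradiction.

Otherwise $V'=V^2$, so $V(t)=1/(t_0-t)$ for some real $t_0$. The residue of $p_n$ at $t_0$ is then negative for large $n$. This is impossible for the logarithmic derivative of an analytic function. ∎

The next lemma is a form of the classical argument for Pólya peaks; see [12, Part I].

**Lemma 6.** *Let $\kappa_\ell>0$ and $0<q_1<\limsup\kappa_\ell^{1/\ell}<q_2$. For infinitely many $N$,*

$$\kappa_{N-1}\le\kappa_N/q_1\qquad\text{and}\qquad\kappa_\ell\le\kappa_Nq_2^{\ell-N}\quad(\ell\ge N).$$

*Proof.* The sequence $\kappa_\ell q_1^{-\ell}$ is unbounded, so there are arbitrarily large $n$ with $\kappa_{n-1}\le\kappa_n/q_1$. The sequence $\kappa_\ell q_2^{-\ell}$ tends to zero, so it attains its maximum over $\ell\ge n$ at some $N$. This gives the second inequality. The first holds by the choice of $n$ if $N=n$. If $N>n$, it follows from $\kappa_{N-1}\le\kappa_N/q_2$. ∎
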